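# Generic Turnpike Theorems for Minimal Solutions of Quasi-Monotone Two-Point Boundary Value Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the long time behavior of the minimal solution of an autonomous, $C^1$, quasi-monotone two-point boundary value problem, confined between a constant strict subsolution and a constant strict supersolution. For any boundary data in this box and almost every intensity of a strictly positive forcing, the solution stays exponentially close to one steady state, away from the two ends of the time interval. For a fixed irreducible system, its length is bounded independently of the horizon, unless the data lie on finitely many Lipschitz hypersurfaces. Both results extend to the least equilibrium of second order mean field games on a cube, with quadratic Hamiltonian, smooth supermodular rewards, and strict complementarities acting through finitely many moments. No potential structure, smallness or Lasry–Lions monotonicity is assumed.

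**AMS Mathematics Subject Classification.** 34B15, 34C12, 37C65, 49N80, 91A16

## 1. Introduction

This paper concerns the behavior, as $T\to\infty$, of the system

$$\dot x=f(x,y)+\sigma\omega^x,\qquad \dot y=g(x,y)-\sigma\omega^y,\qquad t\in[0,T],\tag{1.1}$$

with the two-point conditions

$$x(0)=\bar x,\qquad y(T)=\bar y.\tag{1.2}$$

Here $z=(x,y)\in\mathbb R^{N_1}\times\mathbb R^{N_2}$, with $N_1,N_2\ge1$. We write $\preceq$ for the componentwise order, $\prec$ for strict inequality in every component, and $\mathbf 1=(1,\dots,1)$. The vector $\omega=(\omega^x,\omega^y)\succeq0$ is fixed and nonzero, and $\sigma$ ranges over an interval $[\sigma^-,\sigma^+]$. Setting $\Phi^\sigma=(f,-g)+\sigma\omega$, we assume:

- **(A).** There are $z^-\prec z^+$ such that $f,g$ are $C^1$ near the box $Q=Q_1\times Q_2=\{z^-\preceq z\preceq z^+\}$, and $\Phi^\sigma(z^+)\prec0\prec\Phi^\sigma(z^-)$ for all $\sigma$.
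- **(M).** Near $Q$, the off-diagonal entries of $D\Phi^\sigma$ are nonnegative.

Some results also require:

- **(I).** The matrix $D\Phi^\sigma(z)$ is irreducible for every $z\in Q$.

**Definition 1.1 (Minimal solution).** For $(\bar x,\bar y)\in Q$, the minimal solution $z^{T,\sigma}$ is the $Q$-valued solution of (1.1)–(1.2) that lies below every other $Q$-valued solution.

Condition (M) is the quasi-monotonicity property of Bociu, Nguyen and Roy [2]. They obtained a minimal solution as the infimum of all supersolutions, when these form a nonempty family bounded below, with a view to mean field games on long time intervals. Related order methods appear in [10, 15, 16]. We ask what this solution looks like when $T$ is large.

For cooperative initial value problems there is a classical answer. By Hirsch's theorem [13], almost every bounded orbit of an irreducible system approaches the steady states, although exceptional orbits can be very complicated. See [17, 18] for refinements, and Takáč [20] for the role of unordered Lipschitz hypersurfaces. This theory rests on an order-preserving semiflow. In our problem the flow of (1.1) does not preserve the order, solutions of (1.1)–(1.2) need not be unique, and the whole solution changes with $T$.

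In mean field games, the corresponding property is the *turnpike*: an equilibrium spends most of its time near a stationary one. It is known under Lasry–Lions monotonicity [3], under displacement monotonicity [8], and for mildly non-monotone or weak couplings [4, 9]. When several steady states coexist, there are local results [5, 7, 12] and Lyapunov methods for potential games [14]. Oscillating equilibria can occur [6]. We know of no earlier global turnpike theorem based on the order structure alone.

**Definition 1.2 (Unordered hypersurface).** An unordered hypersurface is the zero set of a nondecreasing function $G$ satisfying $G(x+r\mathbf 1)=G(x)+r$ for all $x$ and all $r\in\mathbb R$.

Such a set is a Lipschitz graph in the direction $\mathbf 1$. A strictly increasing curve meets it at most once.

**Summary of Main Results.** Section 2 establishes five properties of minimal solutions. The main proofs use only these properties, so that they also apply in infinite dimensions.

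In Section 3 we assume (A), (M), and either $\omega\succ0$ or (I). For any data in $Q$ and almost every $\sigma$, we find a steady state $z_\sigma$ such that

$$\|z^{T,\sigma}(t)-z_\sigma\|\le C\big(e^{-ct}+e^{-c(T-t)}\big)\qquad\text{for all }0\le t\le T.$$

Convergence without a rate holds for all but countably many $\sigma$.

In Section 4 the system is fixed and satisfies (A), (M), (I). We prove a two-point counterpart of Hirsch's theorem:

$$\sup_{T>0}\int_0^T\|\dot z^{T,\sigma}(t)\|\,dt<\infty,$$

unless $\bar x$ or $\bar y$ lies on one of finitely many unordered hypersurfaces. An example shows that exceptions are needed in both theorems. For Hamiltonian systems, the length bound holds for all data in $Q$.

In Section 5 we prove both theorems for a class of second order mean field games with strategic complementarities, in any dimension.

Two familiar ideas enter the proofs. One is the use of regular values of a monotone parameter, as in Struwe [19]. The other is the contraction of sign-changing vectors by strictly positive operators, which goes back to Birkhoff [1]. Our statements also hold for maximal solutions, by reversing the order. We make no claim about the other solutions.

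## 2. Local structure of the minimal solutions

Let $E_1,E_2$ be separable Banach spaces, each ordered by a closed, convex, pointed cone with an interior point $\mathbf 1$. Give $E=E_1\times E_2$ the product order and the maximum norm, and write $v=(v^x,v^y)$ and $\mathbf 1=(\mathbf 1,\mathbf 1)$. After rescaling the norms,

$$-\|v\|\mathbf 1\preceq v\preceq\|v\|\mathbf 1 .$$

Let $\phi$ be a continuous linear functional with $\phi(v)>0$ whenever $v\succeq0$, $v\ne0$. For (1.1) we use the maximum norm, and $\phi$ is the sum of the coordinates.

Suppose that, for each $T>0$, $\sigma\in[\sigma^-,\sigma^+]$ and $(\bar x,\bar y)$ in a compact set $Q_1\times Q_2$, we are given a curve $z^{T,\sigma}$ satisfying (1.2). We call these curves minimal solutions, and consider the following properties. All constants in them are uniform.

**(P1)** The minimal solutions take values in a compact set $\mathcal K=\mathcal K_1\times\mathcal K_2$. They solve $\dot z=F^\sigma(z)$, where $F:[\sigma^-,\sigma^+]\times\mathcal K\to E$ is continuous. Zeros of $F^\sigma$ are called steady states.

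**(P2)** There are $h_0,\delta_0>0$ and, for $h\in[h_0,2h_0]$ and $|r|\le h/2$, maps $\Gamma^\sigma_{h,r}$ from $\mathcal U=\{\operatorname{dist}(\cdot,\mathcal K)<\delta_0\}$ to $E$, such that every minimal solution satisfies

$$z(t+r)=\Gamma^\sigma_{h,r}\big(x(t-h),y(t+h)\big),\qquad h\le t\le T-h.\tag{2.1}$$

These maps are $C^1$, and their derivatives have a common bound and a common modulus of continuity. For $q\in\mathcal K$, the operator $P=D\Gamma^\sigma_{h,r}(q)$ is compact, and

$$v\succeq0\quad\Longrightarrow\quad Pv\succeq0,\qquad\|Pv\|\le C\phi(Pv).\tag{2.2}$$

**(P3)** Let $z=z^{T,\sigma}$, and let $t_k=t_0+kh\in[0,T]$ for $0\le k\le n$. Suppose that $\tilde z_0,\dots,\tilde z_n\in\mathcal U$ satisfy

$$\tilde x_0\succeq x(t_0),\qquad\tilde y_n\succeq y(t_n),\qquad\tilde z_k\succeq\Gamma^\sigma_{h,0}(\tilde x_{k-1},\tilde y_{k+1})\quad(0<k<n).$$

Then $z(t_k+r)\preceq\Gamma^\sigma_{h,r}(\tilde x_{k-1},\tilde y_{k+1})$ for $0<k<n$ and $|r|\le h/2$. In particular, $z(t_k)\preceq\tilde z_k$.

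**(P4)** For $q\in\mathcal K$ and $\sigma'<\sigma$, the vector $\Gamma^\sigma_{h,r}(q)-\Gamma^{\sigma'}_{h,r}(q)$ lies above $c(\sigma-\sigma')\mathbf 1$, with $c>0$, and has norm at most $C(\sigma-\sigma')$.

**(P5)** There is $\kappa\in(0,1)$ such that, for $q\in\mathcal K$ and $P=D\Gamma^\sigma_{h,0}(q)$,

$$Pv\succeq\kappa\|Pv\|\mathbf 1\quad(v\succeq0),\qquad P(\mathbf 1,0)\succeq\kappa\mathbf 1,\qquad P(0,\mathbf 1)\succeq\kappa\mathbf 1.$$

Applying (2.2) to $v+\lambda\mathbf 1$, we see that

$$-\lambda\mathbf 1\preceq v\preceq\lambda\mathbf 1\quad\Longrightarrow\quad\|Pv\|\le C\lambda.\tag{2.3}$$

**Lemma 2.1.** *Under (A) and (M), the minimal solutions of (1.1)–(1.2) exist and satisfy (P1)–(P3). If $\omega\succ0$, they satisfy (P4). Under (I), they satisfy both (P4) and (P5).*

**Proof. 1.** Choose $\delta_0$ so small that (A) and (M) hold with $z^\pm\pm\delta\mathbf 1$ in place of $z^\pm$, for $0\le\delta\le\delta_0$. Let $Q'$ be the largest of these boxes. By composing with nondecreasing cutoffs in each variable, we may assume that (M) holds everywhere and that $D\Phi^\sigma$ is bounded and uniformly continuous.

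For data in $Q'$, start from $z^{(0)}\equiv z^--\delta_0\mathbf 1$. Let $x^{(\nu+1)}$ solve the forward equation with $y=y^{(\nu)}$, and let $y^{(\nu+1)}$ solve the backward equation with $x=x^{(\nu)}$. By Kamke's comparison theorem [18], the iterates increase, remain in $Q'$, and lie below every $Q'$-valued solution. Their limit $z$ is therefore the least such solution. It is nondecreasing in the data and in $\sigma$.

If the data lie in $Q$, then $z\preceq z^+$ by comparison. Suppose that $\delta=\max_{t,i}(z_i^--z_i(t))>0$. At a maximum point,

$$\Phi^\sigma_i(z(t))\ge\Phi_i^\sigma(z^--\delta\mathbf 1)>0.$$

For an $x$-component we have $t>0$ and $\dot z_i(t)\le0$. For a $y$-component we have $t<T$ and $\dot z_i(t)\ge0$. Both cases contradict (1.1). Thus $z$ is the minimal solution, and (P1) holds with $\mathcal K=Q$.

**2.** If $h_0$ is small, the integral form of the two-point problem is a contraction on intervals of length at most $4h_0$. Let $\Gamma^\sigma_{h,r}(q)$ be the value at time $r$ of the unique solution on $[-h,h]$ with data $q$. The implicit function theorem gives the regularity in (P2). For $q\in Q'$ this solution is the one found in Step 1, so it is nondecreasing in $(q,\sigma)$. This proves (P2).

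**3.** In the setting of (P3), let $Z^k=(X^k,Y^k)$ be the solution on $[t_{k-1},t_{k+1}]$ with data $(\tilde x_{k-1},\tilde y_{k+1})$. We claim that the iterates converging to $z$ satisfy $z^{(\nu)}\preceq Z^k$ for every $k$. This is true for $\nu=0$.

Assume it for $\nu$. Since $x^{(\nu+1)}(t_0)\preceq x(t_0)\preceq\tilde x_0$, comparison gives $x^{(\nu+1)}\preceq X^1$. Hence

$$x^{(\nu+1)}(t_1)\preceq X^1(t_1)\preceq\tilde x_1=X^2(t_1),$$

and we can continue with $X^2,X^3,\dots$. The $y$-components are treated backward from $t_n$. Letting $\nu\to\infty$ proves (P3).

**4.** Differentiate the solution in Step 2, at $q\in Q$, in a nonzero direction $(v^0,\eta)\succeq0$ of the variables $(q,\sigma)$. The derivative $v\succeq0$ solves

$$(\dot v^x,-\dot v^y)=D\Phi^\sigma\, v+\eta\omega.$$

If $v_i(r)=0$ at an interior time, then $\dot v_i(r)=0$. It follows that $\eta\omega_i=0$, and that $v_j(r)=0$ whenever $\partial_j\Phi_i^\sigma>0$.

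This is impossible if $\eta>0$ and $\omega\succ0$. Under (I), it forces $v(r)=0$ and $\eta=0$, hence $v\equiv0$, which is again impossible. In the first case all entries of $\partial_\sigma\Gamma$ are positive, and in the second so are those of $D\Gamma$. Compactness gives uniform lower bounds. ∎

## 3. Turnpike property of the minimal solutions

In this section the data $(\bar x,\bar y)$ are fixed. A long solution nearly repeats itself, so it can be stretched by inserting loops. Lowering $\sigma$ absorbs the errors that this creates.

**Lemma 3.1.** *Assume (P1)–(P4), and let $\sigma'<\sigma$. There is $L$ with the following property. If $\min\{s,T-s\}\ge L$, then*

$$z^{T',\sigma'}(t')\preceq z^{T,\sigma}(s)$$

*whenever $\min\{t',T'-t'\}$ is sufficiently large.*

**Proof. 1.** Put $z=z^{T,\sigma}$ and $H=2h_0$, and let $\varepsilon\in(0,1/2)$. By (P1) and Ascoli's theorem, the segments of duration $6H$ of minimal solutions form a precompact family. Hence, if $L=L(\varepsilon)$ is large, there are multiples $a<b$ of $4H$ in $[4H,L-4H]$ with

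$$\|z(a+r)-z(b+r)\|\le\varepsilon\qquad(|r|\le3H).$$

Symmetrically, there is such a pair $a'<b'$ in $[T-L+4H,T-4H]$.

Insert into $z$ additional copies of the arcs $z|_{[a,b]}$ and $z|_{[a',b']}$. This gives a curve $\hat z:[0,\hat T]\to\mathcal K$ with the same endpoints, passing through $z(s)$ at a time $\hat s$. A segment of $\hat z$ of duration at most $3H$ contains at most one jump. It is therefore within $\varepsilon$ of a segment of $z$.

**2.** If $t'$ and $T'-t'$ are large, we can choose the numbers of copies so that

$$0\le\hat s-t'\le L,\qquad0\le(\hat T-\hat s)-(T'-t')\le L.$$

Let $\theta$ be the piecewise affine map sending $0,t',T'$ to $0,\hat s,\hat T$. If $t',T'-t'\ge L/\varepsilon$, its slopes lie in $[1,1+\varepsilon]$.

Set $\tilde z=\hat z\circ\theta$ and $h=T'/\lfloor T'/h_0\rfloor$. Every segment of $\tilde z$ of duration $2h$ is within $C\varepsilon$ of a segment of $z$. By (P2),

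$$\big\|\tilde z(t+r)-\Gamma^\sigma_{h,r}(\tilde x(t-h),\tilde y(t+h))\big\|\le C\varepsilon .$$

If $\varepsilon$ is a sufficiently small multiple of $\sigma-\sigma'$, then (P4) yields

$$\Gamma^{\sigma'}_{h,r}\big(\tilde x(t-h),\tilde y(t+h)\big)\preceq\tilde z(t+r).$$

Applying (P3) with $\tilde z_k=\tilde z(kh)$, we obtain $z^{T',\sigma'}(t')\preceq\tilde z(t')=z(s)$. ∎

**Theorem 3.2.** *Assume (P1)–(P4). In particular, this covers (1.1)–(1.2) under (A) and (M), if $\omega\succ0$ or (I) holds. Fix $(\bar x,\bar y)\in Q_1\times Q_2$.*

*(i) For all but countably many $\sigma$, there is a steady state $z_\sigma$ such that*

$$z^{T,\sigma}(t)\to z_\sigma\qquad\text{as }\min\{t,T-t\}\to\infty.$$

*The map $\sigma\mapsto z_\sigma$ is nondecreasing.*

*(ii) For almost every $\sigma$, there are $C,c>0$, independent of $T$, such that*

$$\|z^{T,\sigma}(t)-z_\sigma\|\le C\big(e^{-ct}+e^{-c(T-t)}\big)\qquad(0\le t\le T).$$

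**Proof. 1.** Let $\Omega(\sigma)$ be the set of limit points of $z^{T,\sigma}(t)$ as $\min\{t,T-t\}\to\infty$. It is nonempty and compact. By Lemma 3.1,

$$q'\preceq q\qquad\text{for all }q'\in\Omega(\sigma'),\ q\in\Omega(\sigma),\ \sigma'<\sigma.\tag{3.1}$$

Thus $\lambda(\sigma)=\max_{\Omega(\sigma)}\phi$ is nondecreasing.

Let $\sigma$ be an interior point of continuity of $\lambda$. For $\sigma'<\sigma$ choose a maximizer of $\phi$ in $\Omega(\sigma')$, and let $q_*$ be a limit point of these as $\sigma'\uparrow\sigma$. Every $q\in\Omega(\sigma)$ satisfies $q_*\preceq q$ and $\phi(q_*)=\lambda(\sigma)\ge\phi(q)$. Hence $q=q_*$, and $\Omega(\sigma)$ is a single point $z_\sigma$.

Passing to the limit in $z(t+1)-z(t)=\int_t^{t+1}F^\sigma(z)$ gives $F^\sigma(z_\sigma)=0$. This proves (i). The argument also shows that $z_{\sigma'}\to z_\sigma$ as $\sigma'\uparrow\sigma$ through points of continuity.

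**2.** Suppose that $\lambda$ is differentiable at $\sigma$, which is true almost everywhere. For $\sigma'$ as above, put

$$\varepsilon=\sigma-\sigma',\qquad d=z_\sigma-z_{\sigma'}\succeq0,\qquad\Gamma^\sigma=\Gamma^\sigma_{h_0,0},\qquad P=D\Gamma^\sigma(z_\sigma).$$

By (2.1), $z_\sigma$ and $z_{\sigma'}$ are fixed points of $\Gamma^\sigma$ and $\Gamma^{\sigma'}$. Therefore, by (P4),

$$d=Pd+\Delta+o(\|d\|),\qquad\Delta\succeq c\varepsilon\mathbf 1,\qquad\|\Delta\|\le C\varepsilon.$$

Since $\phi(d)=O(\varepsilon)$, (2.2) gives $\|Pd\|\le C\varepsilon+o(\|d\|)$. Hence $\|d\|=O(\varepsilon)$. For some small $\varepsilon$ we thus have $d\succeq Pd+\frac c2\varepsilon\mathbf 1$. This $d$ is an interior point of the cone, and $Pd\preceq\theta d$ for some $\theta\in(0,1)$.

**3.** Let $|v|_d=\inf\{\alpha\ge0:-\alpha d\preceq v\preceq\alpha d\}$. Then $|Pv|_d\le\theta|v|_d$, and $\|Pv\|\le C_1|v|_d$ by (2.3). So $P$ is a contraction for the equivalent norm

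$$\|v\|_*=\max\{|v|_d,\ \theta\|v\|/C_1\}.$$

This is again a maximum norm on $E_1\times E_2$. By (i) and (2.1), there are $\theta'<1$ and $L$ such that

$$\|z^{T,\sigma}(t)-z_\sigma\|_*\le\theta'\max_\pm\|z^{T,\sigma}(t\pm h_0)-z_\sigma\|_*$$

whenever $\min\{t,T-t\}\ge L$. Iterating proves (ii). ∎

## 4. Length of the minimal solutions

We now fix an arbitrary $\sigma$, omit it from the notation, and assume (P1)–(P3) and (P5). Constants do not depend on $T$ or on the data.

Let $z$ be a minimal solution with $n=\lfloor T/h_0\rfloor\ge4$. Shorter solutions have bounded length by (P1). Set

$$h=T/n,\qquad z_k=z(kh),\qquad\zeta_k=\dot z(kh),\qquad P_k=D\Gamma_{h,0}(x_{k-1},y_{k+1}),$$

and, for a sequence $v$, define $(\mathcal Pv)_k=P_k(v^x_{k-1},v^y_{k+1})$. Differentiating (2.1) gives

$$\dot z(kh+r)=D\Gamma_{h,r}(x_{k-1},y_{k+1})(\zeta^x_{k-1},\zeta^y_{k+1}),\qquad\zeta_k=(\mathcal P\zeta)_k.\tag{4.1}$$

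**Lemma 4.1.** *There are nonzero vectors $w_1,\dots,w_{n-1}$ such that, with $w_0=w_n=0$,*

$$(\mathcal Pw)_k\preceq w_k,\qquad w_k\succeq\kappa\|w_k\|\mathbf 1,\qquad\|w_k\|\ge\kappa^2\|w_{k\pm1}\|\qquad(0<k<n).$$

**Proof.** With zero end values, $\mathcal P$ is a compact positive operator on $E^{n-1}$. By (P5), its spectral radius $\varrho$ is at least $\kappa$. By the Krein–Rutman theorem [11], a compact positive operator on a space with a solid cone has an eigenvector in the cone for its spectral radius, provided this radius is positive. Let $w$ be such an eigenvector. Then (P5) gives

$$w_k\succeq\kappa\|w_k\|\mathbf 1,\qquad\varrho w_k\succeq\kappa^2\|w_{k\pm1}\|\mathbf 1.$$

So every $w_k$ with $0<k<n$ is an interior point of the cone.

If $\varrho>1$, then $\tilde z_k=z_k-\beta w_k$ satisfies the hypotheses of (P3) for small $\beta>0$. This gives $z_k\preceq z_k-\beta w_k$, which is false. Hence $\varrho\le1$. ∎

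For $0<k<n$, define

$$R_k^\pm=\min\{\alpha\ge0:\pm\zeta_k\preceq\alpha w_k\},\qquad R_k=\max\{R_k^+,R_k^-\},\qquad p_k=R_k\|w_k\|.$$

Then $p_k\le\|\zeta_k\|/\kappa\le C$. We call $k$ *mixed* if both $R_k^+$ and $R_k^-$ are positive, that is, if neither $\zeta_k\succeq0$ nor $\zeta_k\preceq0$.

Put $\vartheta=1-\kappa^2$. If $k$ is mixed, $v_{k\pm1}\succeq0$ and $v_{k\pm1}\succeq\zeta_{k\pm1}$, then

$$-\kappa^{-2}(\mathcal Pv)_k\preceq\zeta_k\preceq\vartheta\,(\mathcal Pv)_k.\tag{4.2}$$

Indeed, the first inequality of (P5) applies to both $A=(\mathcal Pv)_k$ and $B=A-\zeta_k$. If $\|B\|\le\kappa\|A\|$, then $B\preceq A$. If $\|A\|\le\kappa\|B\|$, then $A\preceq B$. Both cases are excluded because $k$ is mixed. Hence $\kappa^2A\preceq B\preceq\kappa^{-2}A$, which implies (4.2). The same statement holds for $-\zeta$.

**Lemma 4.2.** *There are $1\le n_1\le n_2\le n-1$ such that*

$$\int_{n_1h}^{n_2h}\|\dot z\|\,dt\le C.$$

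*Every index $1\le k<n_1$ is mixed, and for $2\le k<n_1$ and $|r|\le h/2$,*

$$R_k\le\vartheta R_{k-1},\qquad p_k\le Cp_{k-1},\qquad\|\dot z(kh+r)\|\le Cp_{k-1}.\tag{4.3}$$

*The symmetric statements hold for $k>n_2$.*

**Proof. 1.** We first claim that

$$R_k^\pm\le\max\{R_i^\pm,R_j^\pm\}\qquad(1\le i\le k\le j\le n-1).\tag{4.4}$$

Suppose that the maximum $\alpha$ of $R^+$ on $[i,j]$ exceeds both end values, and let $k$ be the first index attaining it. Then

$$\zeta_k\preceq\alpha w_k-(\alpha-R^+_{k-1})P_k(w^x_{k-1},0).$$

By (P5) this implies $R_k^+<\alpha$, a contradiction. The proof for $R^-$ is the same.

Consequently $\{k:\zeta_k\succeq0\}$ and $\{k:\zeta_k\preceq0\}$ are intervals. The mixed indices form at most three maximal intervals, which we call blocks. At a mixed index $2\le k\le n-2$, (4.2) applied to multiples of $w$ gives, for either sign,

$$R_k^\pm\le\vartheta\max\{R^\pm_{k-1},R^\pm_{k+1}\},\qquad R_k\le\kappa^{-2}\max\{R^\pm_{k-1},R^\pm_{k+1}\}.\tag{4.5}$$

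**2.** In each block $[i,j]$ choose a minimizer $k_*$ of $R$. Using (4.5) and induction away from $k_*$, we get

$$R_k\le\vartheta R_{k-1}\quad(i<k<k_*),\qquad R_k\le\vartheta R_{k+1}\quad(k_*<k<j).$$

Suppose that $k_*<j<n-1$. One of the sequences $R^\pm$, call it $R'$, vanishes at $j+1$. By (4.4) it is nonincreasing up to that index. Hence (4.5) yields

$$R_{k_*}\le R_j\le\kappa^{-2}R'_{j-1}\le\kappa^{-2}\vartheta^{\,j-1-k_*}R_{k_*}.$$

Thus $j-k_*\le C$ unless $j=n-1$. Similarly, $k_*-i\le C$ unless $i=1$.

**3.** If the index $1$ is mixed, let $n_1$ be the chosen minimizer in its block. Otherwise set $n_1=1$. Define $n_2$ symmetrically. Then (4.3) follows from Step 2, Lemma 4.1, (4.1) and (2.3).

Only boundedly many indices in $[n_1,n_2]$ are mixed. By (4.1) and (2.2), apart from a set of bounded measure, $[n_1h,n_2h]$ is therefore covered by two intervals. On one of them $\|\dot z\|\le C\phi(\dot z)$, and on the other $\|\dot z\|\le-C\phi(\dot z)$. Since $\phi$ is bounded on $\mathcal K$, the length estimate follows. ∎

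It remains to control the two end portions. We show that, unless the speed decreases quickly on the initial portion, positive perturbations of $\bar x$ are amplified there.

Given $\ell\ge2$ and $j\ge0$, the $j$-th *window* consists of the indices from $s=j\ell$ to $s'=s+\ell+1$. It is *admissible* if $s'<n_1$. For $j\ge1$, put $a_j=p_{j\ell-1}$.

**Lemma 4.3.** *For every sufficiently large $\ell$ there are $\gamma_0,\varepsilon_0\in(0,1)$ and $C_0$ such that each admissible window carries a sequence $u_k\succeq0$ with*

$$u_s=\mathbf 1,\quad u_{s'}=0,\quad\|u_k\|\le C_0,\quad u_{s+\ell}\succeq\gamma\mathbf 1,\quad(\mathcal Pu)_k\succeq u_k+2\varepsilon_0\mathbf 1\quad(s<k<s').\tag{4.6}$$

*Here $\gamma=\gamma_0$ if $j=0$, and $\gamma=\max\{\gamma_0,\,8a_{j+1}/a_j\}$ if $j\ge1$.*

**Proof. 1.** Let $\mathcal P_0$ be the operator $\mathcal P$ on the indices $s<k<s'$, with zero end values. Then $\mathcal P_0w\preceq w-b$, where $b$ is supported at $s'-1$ and $b_{s'-1}=\kappa^2\|w_{s'}\|\mathbf 1$. By (P5) and Lemma 4.1,

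$$\mathcal P_0^\ell w\preceq w-\sum_{i<\ell}\mathcal P_0^ib\preceq(1-c_\ell)w,\qquad c_\ell>0.$$

Together with (2.3), this shows that $(I-\mathcal P_0)^{-1}=\sum_i\mathcal P_0^i$ exists, is positive, and has norm at most $C_\ell$. The same holds on every subinterval $[k,s']$. In particular we have a comparison principle there: a sequence with $v\succeq\mathcal Pv$ and nonnegative end values is nonnegative.

Let $u$ solve $u=\mathcal Pu$ with $u_s=\mathbf 1$ and $u_{s'}=0$. Then $\|u_k\|\le C_\ell$ and $u_k\succeq\kappa^\ell\mathbf 1$ for $s\le k<s'$.

**2.** Let $j\ge1$. We claim that, for $0\le i<\ell$,

$$\pm\zeta_k\preceq\vartheta^ip_su_k+R_{s'}w_k\qquad(s+i\le k\le s').\tag{4.7}$$

For $i=0$ this holds at both ends, and hence everywhere by comparison. If it holds for $i$, then (4.2) gives the inequality for $i+1$ at $k=s+i+1$. Comparison extends it to the remaining indices.

Take $i=\ell-1$ and $k=s+\ell-1$. Since $R_{s'}\le\vartheta R_k$ and $u_k\preceq\frac{\|u_k\|}{\kappa\|w_k\|}w_k$, (4.7) implies

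$$\kappa(1-\vartheta)p_k\le\vartheta^{\ell-1}p_s\|u_k\|.$$

Moreover, $p_k=a_{j+1}$, $p_s\le Ca_j$ and $u_{k+1}\succeq\kappa^2\|u_k\|\mathbf 1$. Therefore

$$u_{s+\ell}\succeq c\,\vartheta^{-\ell}\,\frac{a_{j+1}}{a_j}\,\mathbf 1,\tag{4.8}$$

with $c$ independent of $\ell$.

**3.** Suppose that $c\vartheta^{-\ell}\ge16$. At the interior indices, replace $u$ by $u-2\varepsilon_0(I-\mathcal P_0)^{-1}\mathbf 1$. For a small $\varepsilon_0$, depending only on $\ell$, the new sequence lies above $u/2$. It satisfies (4.6) with $\gamma_0=\kappa^\ell/2$. ∎

**Theorem 4.4.** *Assume (P1)–(P3) and (P5). In particular, this covers (1.1)–(1.2) under (A), (M), (I), for any fixed $\sigma$. There are constants $K,C,c>0$ and closed sets $B_i^\lambda\subset Q_i$ $(i=1,2)$, decreasing in $\lambda\ge1$, with the following properties.*

*(i) If $\bar x\notin B_1^\lambda$ and $\bar y\notin B_2^\lambda$, then*

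$$\int_0^T\|\dot z^T(t)\|\,dt\le C\lambda\qquad\text{for every }T>0.$$

*For every $\varepsilon>0$, the time spent at distance at least $\varepsilon$ from the set of steady states is then at most $C_\varepsilon\lambda$.*

*(ii) Each $B_i^\lambda$ lies within distance $Ce^{-c\lambda}$ of a union of $K$ unordered hypersurfaces.*

*(iii) Each compact set $\Sigma_i=\bigcap_\lambda B_i^\lambda$ is contained in a union of $K$ unordered hypersurfaces.*

Thus the length is bounded uniformly in $T$ whenever $\bar x\notin\Sigma_1$ and $\bar y\notin\Sigma_2$. For (1.1), these data form a relatively open set of full measure in $Q$. Moreover, the data for which some $z^T$ is longer than $\lambda$ lie in a set of measure at most $Ce^{-c\lambda}$.

**Proof. 1.** Fix $\ell$ as in Lemma 4.3. Let $J\ge1$ be the least integer such that $a_{j+1}\le a_j/2$ for every admissible $j\ge J$, and set $\tau(z)=J\ell h$. By (4.3), the length of $z$ over an admissible window $j\ge1$ is at most $Ca_j$. Summing a geometric series, we obtain

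$$\int_0^{n_1h}\|\dot z\|\,dt\le C\tau(z).\tag{4.9}$$

**2.** Say that a window has *gain* $\gamma$ if it carries a sequence $u\succeq0$ satisfying (4.6) with $\varepsilon_0$ in place of $2\varepsilon_0$. Assume that $J\ge2$, so that all windows $j<J$ are admissible. We claim that, for a fixed small $\delta>0$, every window $1\le j<J$ with $a_j\le\delta$ has gain $4$.

Let $j'\ge j$ be the first index with $a_{j'+1}>a_{j'}/2$. By the minimality of $J$, we have $j'<J$. On window $j'$, (4.6) holds with $\gamma=4$.

Since $a_i\le2^{j-i}\delta$ for $j\le i\le j'$, the total length of $z$ over the windows $j,\dots,j'$ is at most $C\delta$. By (P2), for small $\delta$, corresponding operators $P_k$ in windows $j$ and $j'$ differ in norm by at most $\varepsilon_0/C_0$. Translating the sequence $u$ from window $j'$ to window $j$ proves the claim.

Now set

$$\delta'=\gamma_0\delta/4,\qquad\pi_j=\max\{a_j,\delta'\}\quad(1\le j\le J),\qquad\pi_0=4\pi_1/\gamma_0.$$

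These numbers lie between two positive constants. Every window $j<J$ has gain $4\pi_{j+1}/\pi_j$. For $j=0$ this follows from Lemma 4.3. For $j\ge1$ there are three cases:

- If $a_{j+1}\ge\delta'$, then $\pi_{j+1}/\pi_j\le a_{j+1}/a_j$, and Lemma 4.3 applies.
- If $a_{j+1}<\delta'$ and $a_j>\delta$, then $4\pi_{j+1}/\pi_j\le\gamma_0$, and Lemma 4.3 applies.
- If $a_{j+1}<\delta'$ and $a_j\le\delta$, then $\pi_{j+1}\le\pi_j$, and the claim applies.

Denote the corresponding sequences by $u^j$.

**3.** Let $1\le\nu\le J$, and put $N=\nu\ell$ and $\beta_j=\beta\,4^{j-\nu}\pi_j/\pi_\nu$, with $\beta>0$ to be chosen. Define

$$v_0=\beta_0\mathbf 1,\qquad v_k=\beta_ju_k^j\quad(j\ell<k\le(j+1)\ell,\ j<\nu),\qquad v_{N+1}=0.$$

Then $v\succeq0$ and $v_{j\ell}\succeq\beta_j\mathbf 1$ for $j\le\nu$. Consequently, for $j\ell<k\le(j+1)\ell$,

$$(\mathcal Pv)_k\succeq v_k+\varepsilon_0\beta_j\mathbf 1,\qquad\|v_{k\pm1}\|\le C\beta_j\le C'\beta.$$

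By (P2), we can fix $\beta$, independently of $z$ and $\nu$, so that the points $\tilde z_k=z_k-v_k$ lie in $\mathcal U$ and

$$\Gamma_{h,0}(\tilde x_{k-1},\tilde y_{k+1})\preceq\tilde z_k-\tfrac12\varepsilon_0\beta_j\mathbf 1.$$

At $k=N$ the margin is at least a positive constant. So the inequalities required in (P3) persist if we replace $\tilde y_{N+1}$ by $y_{N+1}+\varepsilon_1\mathbf 1$, for a fixed $\varepsilon_1\in(0,\beta)$.

Let $z'$ be any minimal solution, defined at least up to time $(N+1)h$, that is within $\varepsilon_1$ of $z$ at the times $Nh$ and $(N+1)h$. Then

$$x'(0)\not\preceq x(0)-\beta_0\mathbf 1,\qquad\text{where }\beta_0\le C4^{-\nu}.\tag{4.10}$$

Otherwise (P3) would give $z'(Nh)\preceq z_N-\beta\mathbf 1$, contradicting $\varepsilon_1<\beta$.

**4.** Put $D=2(\ell+1)h_0$. For $\lambda\ge D$, let $B_1^\lambda$ be the closure of the set of initial data of all minimal solutions with $\tau(z)\ge\lambda$. For $\lambda<D$, set $B_1^\lambda=Q_1$. Define $B_2^\lambda$ by reversing time and exchanging $x$ and $y$. The length bound in (i) follows from (4.9) and Lemma 4.2. The bound on time follows because $\|F\|$ is bounded below on $\mathcal K$ away from the steady states.

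It suffices to prove (ii) for $\lambda\ge D$. By Ascoli's theorem, the solutions with $\tau(z)\ge\lambda$ can be divided into at most $K$ classes, with $K$ independent of $\lambda$, so that two members of a class are within $\varepsilon_1$ of each other on $[\lambda-D,\lambda]$.

Each of these solutions has $J\ge2$. Apply Step 3 to it with the largest $\nu$ such that $(\nu\ell+1)h\le\lambda$. By (4.10), the set $S$ of initial data of a class contains no pair with $x'\preceq x-Ce^{-c\lambda}\mathbf 1$. The function

$$G(x)=\inf\{r\in\mathbb R:\ x\preceq x'+r\mathbf 1\text{ for some }x'\in S\}$$

is nondecreasing and satisfies $G(x+r\mathbf 1)=G(x)+r$. Moreover $|G|\le Ce^{-c\lambda}$ on $S$. This proves (ii).

These functions are $1$-Lipschitz and uniformly bounded on $Q_1$. If $\Sigma_1\ne\emptyset$, we may assume that there are exactly $K$ of them for each $\lambda$, by repeating some. Along a sequence $\lambda\to\infty$ they converge pointwise to $K$ functions of the same kind. At every point of $\Sigma_1$, one of the limits vanishes. This proves (iii). ∎

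**Remark 4.5.** The exceptional sets cannot be omitted. Let $\chi\in C^1(\mathbb R)$ be odd and nondecreasing, with $\chi=0$ on $[-1,1]$ and $\chi(2)=6$. At $\sigma=0$, consider

$$\dot x_i=\tfrac12x_i+x_{i+1}+y-\chi(x_i)\quad(i\in\mathbb Z/3\mathbb Z),\qquad\dot y=7y-x_1-x_2-x_3.$$

Conditions (A), (M), (I) hold with $z^\pm=\pm2\cdot\mathbf 1$.

For two solutions with the same $\bar y$, the equations show that a positive maximum of $e^{-3t}|z_i(t)-z_i'(t)|$ can be attained only by an $x$-component at $t=0$. Hence

$$\|z(t)-z'(t)\|\le e^{3t}\|\bar x-\bar x'\|.\tag{4.11}$$

In particular, solutions are unique.

Let $\bar y=0$, and let $\bar x\ne0$ be small with $\sum_i\bar x_i=0$. Then $y\equiv0$, and $x$ rotates with angular speed $\sqrt3/2$. There is no turnpike, and the length is proportional to $T$.

By (4.11), initial data at distance $\varepsilon$ from $\bar x$ produce a length of at least $c\log(1/\varepsilon)$ for large $T$. So the exponential scale in Theorem 4.4(ii) is optimal.

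**Corollary 4.6 (Hamiltonian systems).** *Assume (A), (M), (I), with $f=D_yH$ and $g=-D_xH$. Then the lengths of the minimal solutions are bounded uniformly in $T$ and in the data $(\bar x,\bar y)\in Q$.*

**Proof.** On an admissible window $j\ge1$, let $u$ be the sequence in (4.8). Let $\hat u$ solve $\hat u=\mathcal P\hat u$ with $\hat u_s=0$ and $\hat u_{s'}=\mathbf 1$. By uniqueness on short intervals, their interior values are samples of nonnegative solutions of the linearized system. These have two-point data $(\mathbf 1,0)$ and $(0,\mathbf 1)$ on $[sh,s'h]$. Since $u^x\cdot\hat u^y-u^y\cdot\hat u^x$ is constant in time,

$$\mathbf 1\cdot\hat u^y(sh)=\mathbf 1\cdot u^x(s'h).$$

By (4.8) and Gronwall's lemma, the right side is at least $c\vartheta^{-\ell}a_{j+1}/a_j$.

Comparison gives $\hat u\preceq w/(\kappa\|w_{s'}\|)$. Here $p_k$ is comparable to $\|\zeta_k\|$, and hence to $p_{k\pm1}$. So the left side is at most

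$$C\|w_s\|/\|w_{s'}\|\le Cp_s/p_{s'}\le C'a_j/a_{j+1}.$$

The constants do not depend on $\ell$. For large $\ell$ we get $a_{j+1}\le a_j/2$, so $J=1$. Now use (4.9), its time reversal and Lemma 4.2. ∎

## 5. An application to mean field games

We first consider a deterministic game of the type studied in [2]. All players start at $\bar x\in\mathbb R^d$ and minimize

$$\int_0^Te^{-\rho t}\Big(\tfrac12|\dot x|^2+L(x,b(t))-\sigma\mathbf 1\cdot x\Big)dt+\tfrac k2e^{-\rho T}|x(T)-\bar y|^2.$$

Here $b$ is the barycenter, $\rho\ge0$, $k>0$, and $L\in C^2$ is convex in $x$. By strict convexity, all players follow the same path. Put $A(x)=D_xL(x,x)$ and $y=x+\dot x/k$. The equilibria are exactly the solutions of (1.2) and

$$\dot x=k(y-x),\qquad\dot y=(k+\rho)(y-x)+\big(A(x)-\sigma\mathbf 1\big)/k.$$

Suppose that, near $[-R,R]^d$, the matrix $DA$ is irreducible, with nonpositive off-diagonal entries and diagonal entries less than $k(k+\rho)$. Suppose also that $A(-R\mathbf 1)\prec\sigma\mathbf 1\prec A(R\mathbf 1)$ for all $\sigma\in[\sigma^-,\sigma^+]$. Then (A), (M), (I) hold with $z^\pm=\pm(R\mathbf 1,(R-\varepsilon)\mathbf 1)$ for small $\varepsilon>0$. Theorems 3.2 and 4.4 apply, whether or not $A$ is a gradient. For the running cost $V(x)+\kappa|x-b|^2$, our sign condition reads $V_{x_ix_j}\le0$ for $i\ne j$, which is opposite to the one in [2].

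We turn to a game whose state is the entire distribution of the players. Each player follows $dX=\alpha\,dt+\sqrt2\,dB$, reflected in the cube $[0,\pi]^d$, and maximizes

$$\mathbb E\Big[\int_0^Te^{-\rho t}\Big(U(X,b(t))+\sigma\mathbf e(X)-\tfrac12|\alpha|^2\Big)dt+e^{-\rho T}\bar V(X_T)\Big],\qquad\mathbf e(\xi)=-\sum_{i=1}^d\cos\xi_i.$$

Here $b\in\mathbb R^M$ is a vector of moments of the population, and $\sigma\mathbf e$ is a subsidy.

We extend functions on the cube to the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, evenly in each variable. From now on all functions of $\xi$ are even, and smoothness and integrals refer to the torus. The equilibrium system is

$$\begin{cases}\partial_tm=\Delta m-\operatorname{div}(m\nabla V),&m(0)=\bar m,\\ -\partial_tV=\Delta V+\frac12|\nabla V|^2-\rho V+U(\xi,b(t))+\sigma\mathbf e,&V(T)=\bar V,\end{cases}\tag{5.1}$$

with $b_a(t)=\langle m(t),\psi_a\rangle=\int\psi_a\,m(t)\,d\xi$. We regard $V$ modulo additive constants. Steady states then solve the stationary system, which is the ergodic one if $\rho=0$.

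Write $W\succeq0$ if $W$ is nondecreasing on the cube. For a function $\mu$ of zero mean, viewed as a difference of densities, write $\mu\succeq0$ if $\langle\mu,W\rangle\ge0$ for all smooth $W\succeq0$. This is stochastic dominance. Call $W$ *supermodular* if $\partial_i\partial_jW\ge0$ on the cube for $i\ne j$. We assume:

- **(G).** The functions $U$ and $\psi_a$ are smooth, and $U(\cdot,b)$ is supermodular. Moreover, $\psi_a\succeq c\,\mathbf e$ and $\partial_{b_a}U(\cdot,b)\succeq c\,\mathbf e$, with $c>0$ locally uniform in $b$.

The data are *admissible* if $\bar m$ is a smooth positive probability density and $\bar V$ is smooth and supermodular. For $d=M=1$, $\psi_1=\mathbf e$ and $U=kb\,\mathbf e$ with $k>0$, the system at $\rho=\sigma=0$ is the even Kuramoto game of [5]. In general, (G) does not imply a potential structure.

**Theorem 5.1.** *Assume (G), with $d\ge1$ and $\rho\ge0$. For admissible data and every $T,\sigma$, the system (5.1) has a least smooth even solution $(m^T,V^T)$.*

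*(i) Fix admissible data. For all but countably many $\sigma\in\mathbb R$, there is a steady state $(m_\sigma,V_\sigma)$ such that*

$$\|m^T(t)-m_\sigma\|_{C^2}+\|\nabla V^T(t)-\nabla V_\sigma\|_{C^2}\to0\qquad\text{as }\min\{t,T-t\}\to\infty.$$

*For almost every $\sigma$, the left side is at most $C(e^{-ct}+e^{-c(T-t)})$, with $C,c>0$ independent of $T$.*

*(ii) Fix any $\sigma$, and sets $Q_1,Q_2$ of admissible initial and terminal data that are compact in $C^\infty$. The conclusions of Theorem 4.4 hold. In particular,*

$$\sup_{T>0}\int_0^T\big(\|\partial_tm^T\|_{C^2}+\|\partial_t\nabla V^T\|_{C^2}\big)\,dt<\infty\tag{5.2}$$

*for $(\bar m,\bar V)\in Q_1\times Q_2$, unless $\bar m$ or $\bar V$ lies on one of finitely many unordered hypersurfaces.*

Taking segments for $Q_1$ and $Q_2$ shows that, for any admissible $(\bar m,\bar V)$, the data $(\bar m+r_1\mathbf e,\bar V+r_2\mathbf e)$ satisfy (5.2) for all sufficiently small nonzero $r_1,r_2$.

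**Proof.** It suffices to verify (P1)–(P5), for data in $Q_1\times Q_2$ and $\sigma$ in a compact interval.

**1.** Fix an integer $s>d/2+2$. Let $E_1\subset H^s$ and $E_2\subset H^{s+1}$ consist of the even functions of zero mean, with the orders above. We identify $m$ with $m-(2\pi)^{-d}$, and take

$$\mathbf 1=(\mathbf e,\mathbf e),\qquad\phi(\mu,W)=\langle\mu,\mathbf e\rangle+\langle\mathbf e,W\rangle.$$

An even function $\chi$ satisfies $|\partial_i\chi|\le C\|\chi\|_{C^2}\sin\xi_i$ on the cube. So $\mathbf e$ is an interior point of the cone of $E_2$. If $\mu=-\Delta\chi$ and $W\succeq0$, the same bound gives

$$|\langle\mu,W\rangle|\le C\|\chi\|_{C^2}\int\nabla\mathbf e\cdot\nabla W\le C'\|\mu\|_{H^s}\langle\mathbf e,W\rangle.$$

So $\mathbf e$ is also an interior point of the cone of $E_1$. By duality, these two bounds yield

$$\|\mu\|_{H^{-s}}\le C\langle\mu,\mathbf e\rangle,\qquad\|W\|_{H^{-s}}\le C\langle\mathbf e,W\rangle\qquad\text{for }(\mu,W)\succeq0.\tag{5.3}$$

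Hence the cones are pointed and $\phi$ is strictly positive.

**2.** Solve the two equations in (5.1) with a prescribed continuous $b$, taking values in a fixed bounded set. For a unit vector $\nu$, the function $q=\partial_\nu^2V$ satisfies

$$-\partial_tq\ge\Delta q+\nabla V\cdot\nabla q+q^2-\rho q-C.$$

By the maximum principle, $D^2V\ge-C$, and periodicity gives $|\nabla V|\le C$. Parabolic regularity on unit time intervals then bounds all spatial derivatives of $\nabla V$. Since $m$ has mass one, Harnack's inequality and parabolic regularity give $1/C\le m\le C$ and bound all its spatial derivatives. These bounds do not depend on $T$.

**3.** We use the following sign principle on the cube. Suppose that finitely many functions $q_\alpha$ are nonnegative at the final time, satisfy a homogeneous Dirichlet or Neumann condition on each face, and obey

$$-\partial_tq_\alpha\ge\Delta q_\alpha+Z\cdot\nabla q_\alpha-C\sum_\beta q_\beta^-\qquad\text{on }\{q_\alpha<0\},$$

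with $Z$ bounded. Then all $q_\alpha\ge0$. To see this, multiply by the negative part $q_\alpha^-$, integrate, sum, and apply Gronwall's lemma. In the three applications below, the boundary conditions follow from evenness.

(a) *$V$ is supermodular.* For $i\ne j$, the zeroth order terms in the equation for $q_{ij}=\partial_i\partial_jV$ are

$$(\partial_i^2V+\partial_j^2V-\rho)q_{ij}+\sum_{k\ne i,j}q_{ik}q_{jk}+\partial_i\partial_jU,$$

so the principle applies.

(b) *Let $\tilde V$ solve the backward equation with $\tilde b\succeq b$ and $\tilde\sigma\ge\sigma$. If $\tilde V\succeq V$ at the final time, then this holds at earlier times.* Indeed, $q_i=\partial_i(\tilde V-V)$ satisfies

$$-\partial_tq_i\ge\Delta q_i+\nabla\tilde V\cdot\nabla q_i+\sum_j(\partial_i\partial_jV)q_j-\rho q_i.$$

(c) *Let $\tilde m\ge0$ solve the forward equation with $\tilde V\succeq V$. If $\tilde m\succeq m$ initially, then this holds at later times.* As in (b), the equation $-\partial_tW=\Delta W+\nabla V\cdot\nabla W$ preserves $W\succeq0$ backward in time. For such $W$,

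$$\frac d{dt}\langle\tilde m-m,W\rangle=\int\tilde m\,\nabla(\tilde V-V)\cdot\nabla W\ge0.$$

Neither (b) nor (c) requires $\tilde V$ to be supermodular.

**4.** Start from $b^{(0)}\equiv\psi(0)$, which lies below the moment vector of every probability density. Let $V^{(\nu)}$ solve the backward equation with $b^{(\nu)}$. Let $m^{(\nu+1)}$ solve the forward equation with $V^{(\nu)}$, and let $b^{(\nu+1)}$ be its moment vector. By Step 3, the iterates increase and lie below every solution. By Step 2, they converge to the least solution.

Let $\mathcal K_1,\mathcal K_2$ be the closures of the sets of values of $m^T$ and $V^T$. They are compact in $C^\infty$ and consist of admissible data. This gives (P1).

The nonlinear terms in (5.1) define a smooth map from $E$ to $H^{s-1}\times H^s$, whose derivatives are bounded on bounded sets. The heat semigroup gains one derivative at the cost of a factor $Ct^{-1/2}$. So, for small $h_0$, Duhamel's formula on $[-h,h]$ is a contraction on a fixed large ball of $C([-h,h];E)$.

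Its fixed point defines $\Gamma^\sigma_{h,r}$, with the regularity required in (P2). The operator $D\Gamma$ is compact by parabolic smoothing. We take the ball large enough to contain the least solutions with data in $\mathcal K$. For such data the fixed point is the least solution, and Steps 2 and 3 apply to it.

Choose $\delta_0$ so small that all densities in $\mathcal U$ are positive. The corresponding local solutions have positive densities, so their moments lie above $b^{(0)}$. The induction in Step 3 of Lemma 2.1, with (b) and (c) in place of Kamke's theorem, now proves (P3).

**5.** Differentiate the local solution, at $q\in\mathcal K$, in a direction $(v^0,\eta)\succeq0$ of the variables $(q,\sigma)$. A local solution with larger data and parameter lies above all the iterates for $(q,\sigma)$. Hence the derivative $(\mu,W)$ is nonnegative. It solves

$$\begin{aligned}\partial_t\mu&=\Delta\mu-\operatorname{div}(\mu\nabla V)-\operatorname{div}(m\nabla W),\\-\partial_tW&=\Delta W+\nabla V\cdot\nabla W-\rho W+S,\qquad S=\sum_a\langle\mu,\psi_a\rangle\,\partial_{b_a}U+\eta\mathbf e.\end{aligned}$$

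Put $\alpha=\langle\mu,\mathbf e\rangle+\eta$ and $\beta=\langle\mathbf e,W\rangle$. By (G) and (5.3), $S\succeq c\alpha\mathbf e$, and each $C^k$ norm of $S$ is $O(\alpha)$. Testing both equations against $\mathbf e$ gives

$$|\dot\alpha|+|\dot\beta|\le C(\alpha+\beta),\qquad\dot\alpha\ge-C\alpha+c\beta.$$

Therefore $\alpha+\beta$ is comparable to $\Lambda=\alpha(0)+\beta(0)$ throughout $[-h,h]$, and $\alpha\ge c\Lambda$ for $t\ge-3h/4$.

The comparisons in Step 3 apply equally to these linear equations with ordered sources. By Step 1, their spatial operators send $\mathbf e$ into the order interval $[-C\mathbf e,C\mathbf e]$. For small $c_1$, we may thus compare $W$ with $c_1\Lambda(h-t)\mathbf e$. This gives $W\succeq c\Lambda\mathbf e$ for $|t|\le3h/4$.

At these times $-\operatorname{div}(m\nabla W)\succeq c\Lambda\mathbf e$. We then compare $\mu$ with $c_2\Lambda(t+3h/4)\mathbf e$, for small $c_2$.

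For an upper bound, (5.3) controls $(\mu,W)$ by $C\Lambda$ in $H^{-s}$ on $[-h,h]$. We apply interior parabolic regularity, first to $W$ and then to $\mu$. Altogether,

$$(\mu,W)(r)\succeq c\Lambda\mathbf 1,\qquad\|(\mu,W)(r)\|_E\le C\Lambda\qquad(|r|\le h/2),$$

and $\Lambda\ge c(\phi(v^0)+\eta)$. Taking $\eta=0$ gives (2.2) and (P5). Taking $v^0=0$, $\eta=1$ and integrating in $\sigma$ gives (P4). Theorems 3.2 and 4.4 now apply. ∎
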